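# A short proof of the dimensional stability of random-walk conditional sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finke and Thiery proved that the iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC) algorithm remains stable as the dimension $D$ of the latent states grows: the law of its genealogies has a non-degenerate limit, uniformly over sets of reference paths whose probability tends to one. We give a short proof. The algorithm sees the particles only through a finite array of log-weights. Two runs from the same random reference path produce two such arrays, which are asymptotically independent by the classical central limit theorem. An identity of Hoeffding then yields the theorem. The proof covers backward sampling and the forced move, and needs neither Lipschitz second derivatives, nor fourth moments, nor Gaussian proposals. We also reprove the companion curse-of-dimension theorem for the standard algorithm with one assumption fewer.

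## 1. Introduction

### 1.1. Summary

This work concerns Markov chain Monte Carlo (MCMC) kernels for the $T$ latent states of a state-space model when each state has a large dimension $D$. The *iterated conditional sequential Monte Carlo (i-CSMC)* algorithm (Andrieu, Doucet and Holenstein, 2010) generates $N$ particles per time step alongside the current state of the chain, the *reference path*. It links them into a genealogy by resampling and then selects a new path.

Finke and Thiery (2021), hereafter FT, study models with $D$ independent and identically distributed (IID) components. They show that the i-CSMC algorithm stops moving if $\log N=o(D)$. As a remedy, they introduce the *i-RW-CSMC* algorithm, whose particles are perturbations of the reference path with variance of order $1/D$. Their main theorem (FT, Proposition 4.5) identifies the limiting law of the resulting genealogies. Stability of the acceptance rates and of the expected squared jumping distance (ESJD) follows from it.

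The difficulty is that the theorem is conditional on the reference path. Once that path is frozen, the components no longer contribute identically distributed terms to the log-weights. FT therefore construct a set of well-behaved paths and prove a central limit theorem (CLT) for triangular arrays on it.

We leave the reference path random and run the algorithm twice from it. The components then remain IID, and the required set of paths comes from Markov's inequality at the very end. Table 1 compares the two proofs.

**Table 1.** *Ingredients of the two proofs of the main theorem.*

| | FT, Appendix C.5 | Appendices B.1–B.2 below |
|---|---|---|
| Set of reference paths | built from five statistics per time step | a sublevel set of the error |
| Remainders to estimate | ten families | one |
| Limit theorems | law of the iterated logarithm; CLT for triangular arrays | law of large numbers and CLT for IID vectors |
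| Property of the selection functions used | Lipschitz continuity | continuity |
| Second derivatives of the log-weights | bounded and Lipschitz | bounded and continuous |
| Moments of the first derivatives | four | two |

### 1.2. Related work

The argument of FT extends one of Bédard, Douc and Moulines (2012) for multiple-try algorithms, in the tradition of Roberts, Gelman and Gilks (1997). Malory (2021) treats related algorithms for targets that factorise over time. Corenflos and Särkkä (2023) and Corenflos and Finke (2024) reinterpret and extend the i-RW-CSMC algorithm, and refer to FT for its stability. We know of no proof of the theorem by other authors. Our numbering and comparisons refer to the arXiv version of FT of August 2021; we have not examined the supplement to the journal version.

Two of our ingredients are borrowed. Expanding a log-acceptance ratio while averaging over both the state and the proposal is the usual route to *expected* acceptance rates; see Beskos, Roberts and Stuart (2009) or Dobson, Sanz-Serna and Zygalakis (2026). Deducing a *conditional* limit theorem from the joint limit of two conditionally independent copies is due to Hoeffding (1952), who used it for permutation tests. Dümbgen and Zerial (2011, Lemma 4.1) give a general version and apply it to random projections. We prove the one line of it that we need.

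What we add is the following.

1. We write every variant of the algorithm, and its limit, as a continuous function of a single array. Hoeffding's device then gives the full theorem of FT under weaker assumptions.
2. We show that the extra assumption which FT impose for backward sampling in their curse-of-dimension theorem is unnecessary. The rest of that proof is a condensed form of their first-moment argument.

### 1.3. Contributions and structure

**Section 2** describes the model and the i-CSMC algorithm.

- *Proposition 2.1* gives the curse of dimension (FT, Proposition 2.2) without their Assumption A3.

**Section 3** treats the i-RW-CSMC algorithm.

- *Proposition 3.1* is the main theorem (FT, Proposition 4.5).
- *Corollary 3.2* and *Proposition 3.3* give the limits of the acceptance rates and the ESJD (FT, Corollary 4.6 and Proposition 4.7).

The propositions are proved in the appendix, where no result of FT is used. Appendices B.1 and B.2 contain the entire proof of the main theorem.

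### 1.4. Notation and conventions

We write $[n]:=\{1,\dots,n\}$ and $[n]_0:=[n]\cup\{0\}$. The total variation distance between laws on a finite set is half their $\ell^1$ distance. Variables with time index $0$ equal $0$, and functions with time index $1$ do not depend on the argument $x_0$. All limits are taken as $D\to\infty$.

For $g=(g^j)_{j\in[N]}\in\mathbb R^N$ and $n\in[N]$, the *Boltzmann* and *Rosenbluth–Teller selection functions* are
$$
\Psi^n(g):=\frac{e^{g^n}}{1+\sum_{j=1}^N e^{g^j}},\qquad
\Phi^n(g):=\frac{e^{g^n}}{1-(1\wedge e^{g^n})+\sum_{j=1}^N e^{g^j}}.
$$
Setting $\Psi^0:=1-\sum_{n=1}^N\Psi^n$ and $\Phi^0:=1-\sum_{n=1}^N\Phi^n$ gives laws $\Psi(g)$ and $\Phi(g)$ on $[N]_0$ which are continuous in $g$.

We use two limit theorems for IID sequences $(\zeta_d)_{d\ge1}$.

- *Law of large numbers.* If $\mathbb E\zeta_1$ exists in $(-\infty,\infty]$, then $D^{-1}\sum_{d=1}^D\zeta_d\to\mathbb E\zeta_1$ almost surely, and also in $L^1$ if the mean is finite.
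- *CLT.* If $\zeta_1$ is a centred, square-integrable random vector, then $D^{-1/2}\sum_{d=1}^D\zeta_d$ converges in distribution to $\mathrm N(0,\operatorname{var}\zeta_1)$. The covariance matrix may be singular.

## 2. Standard methodology: the i-CSMC algorithm

### 2.1. Feynman–Kac model

A path is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_T)$ with $\mathbf x_t=(x_{t,d})_{d\in[D]}\in\mathbb R^D$. The target is the probability density
$$
\boldsymbol\pi_{T,D}(\mathbf x)\propto\prod_{t=1}^T\mathbf m_t(\mathbf x_{t-1},\mathbf x_t)\,\mathbf G_t(\mathbf x_t).
$$
Here $\mathbf m_t$ is the Lebesgue density of a Markov kernel $\mathbf M_t$ (an initial law if $t=1$), and $\mathbf G_t>0$ is a measurable potential. The high-dimensional regime is the following.

**A1.** There are Markov kernels $M_t$ on $\mathbb R$ with densities $m_t$, and measurable functions $G_t\colon\mathbb R\to(0,\infty)$, none depending on $D$, such that
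$$
\mathbf m_t(\mathbf x_{t-1},\mathbf x_t)=\prod_{d=1}^D m_t(x_{t-1,d},x_{t,d}),\qquad
\mathbf G_t(\mathbf x_t)=\prod_{d=1}^D G_t(x_{t,d}).\qquad\triangleleft
$$

If $\mathbf X\sim\boldsymbol\pi_{T,D}$, the components $X_{1:T,d}$, $d\in[D]$, are then IID with density $\pi_T(x_{1:T})\propto\prod_t m_t(x_{t-1},x_t)G_t(x_t)$.

### 2.2. Description of the algorithm

> **Algorithm 1 (i-CSMC).** The input is a reference path $\mathbf x$.
>
> 1. For $t=1,\dots,T$, put $\mathbf Z_t^0:=\mathbf x_t$ and $A_{t-1}^0:=0$, and do the following.
>    - (a) If $t>1$, draw $A_{t-1}^1,\dots,A_{t-1}^N$ independently from $[N]_0$ with probabilities proportional to $\omega_{t-1}^0,\dots,\omega_{t-1}^N$.
>    - (b) Draw $\mathbf Z_t^n\sim\mathbf M_t(\mathbf Z_{t-1}^{A_{t-1}^n},\cdot\,)$ independently for $n\in[N]$.
>    - (c) Put $\omega_t^n:=\mathbf G_t(\mathbf Z_t^n)$ for $n\in[N]_0$.
> 2. Draw $K_T=n\in[N]_0$ with probability proportional to $\omega_T^n$.
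> 3. For $t=T-1,\dots,1$, put $K_t:=A_t^{K_{t+1}}$.
> 4. Output the path $(\mathbf Z_1^{K_1},\dots,\mathbf Z_T^{K_T})$.

There are two optional modifications.

*Forced move* (Chopin and Singh, 2015). Step 2 draws $K_T$ from $\Phi(g)$, where $g^j=\log(\omega_T^j/\omega_T^0)$.

*Backward sampling* (Whiteley, 2010). Step 3 draws $K_t=n$ with probability proportional to $\omega_t^n\,\mathbf m_{t+1}(\mathbf Z_t^n,\mathbf Z_{t+1}^{K_{t+1}})$.

All results below hold for each of the four resulting variants. We abbreviate $(A,K):=(A_{1:T-1},K_{1:T})$.

### 2.3. Curse of dimension

**A2.** For $X_{1:T}\sim\pi_T$ and each $t\in[T]$, the expectation $r_t:=\mathbb E[\log G_t(X_t)-\log M_t(G_t)(X_{t-1})]$ exists in $(0,\infty]$. ◁

Let $\Delta_D^N(\mathbf x)$ be the probability that some entry of $(A,K)$ is non-zero in Algorithm 1. This is also the total variation distance between the law of $(A,K)$ and the point mass at zero.

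**Proposition 2.1 (curse of dimension).** *Fix $T$ and assume A1 and A2. There are $c>0$ and Borel sets $\mathbf F_D$ with $\boldsymbol\pi_{T,D}(\mathbf F_D)\to1$ such that, for all $N$ and $D$,*
$$
\sup_{\mathbf x\in\mathbf F_D}\Delta_D^N(\mathbf x)\le 2TN^2De^{-cD}.
$$
*In particular, the supremum tends to zero if $\log N=o(D)$.* ◁

The proof is in Appendix A.1. It is not needed for Section 3.

## 3. Dimensionally stable methodology: the i-RW-CSMC algorithm

### 3.1. Description of the algorithm

Fix scale factors $\ell_1,\dots,\ell_T>0$. Let $\Sigma$ be the $N\times N$ matrix with diagonal entries $1$ and all other entries $\frac12$. Let $U=(U_{t,d}^{1:N})_{t\in[T],\,d\ge1}$ consist of IID $\mathrm N(0,\Sigma)$ vectors, independent of the reference path, and put $U_{t,d}^0:=0$.

> **Algorithm 2 (i-RW-CSMC).** Run Algorithm 1 with Steps 1(b) and 1(c) replaced as follows.
>
> - (b) Put $Z_{t,d}^n:=x_{t,d}+\sqrt{\ell_t/D}\;U_{t,d}^n$ for $n\in[N]$ and $d\in[D]$.
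> - (c) Put $\omega_t^n:=\mathbf m_t(\mathbf Z_{t-1}^{A_{t-1}^n},\mathbf Z_t^n)\,\mathbf G_t(\mathbf Z_t^n)$ for $n\in[N]_0$.

The forced move and backward sampling are defined as before, using the new weights.

### 3.2. Stability in high dimensions

#### 3.2.1. The limiting law

Put $\bar w_t(x_{t-1},x_t):=\log m_t(x_{t-1},x_t)+\log G_t(x_t)$ and $\bar w_{T+1}:=0$. Write $\partial_t$ for the derivative in $x_t$, and $\pi_T(f)$ for the mean of $f$ under $\pi_T$.

**C1′.** For each $t\in[T]$, the function $\bar w_t$ is twice continuously differentiable with bounded second derivatives, and $\pi_T(\|\nabla\bar w_t\|^2)<\infty$. ◁

This is implied by Assumption C1 of FT, which also requires Lipschitz second derivatives and fourth moments of the first derivatives.

Let $(V_t,W_t)$, $t\in[T]$, be independent Gaussian vectors in $\mathbb R^N\times\mathbb R^N$ such that, for $i,j\in[N]$,
$$
\mathbb EV_t^j=\tfrac{\ell_t}{2}\,\pi_T(\partial_t^2\bar w_t),\qquad
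\mathbb EW_t^j=\tfrac{\ell_t}{2}\,\pi_T(\partial_t^2\bar w_{t+1}),
\tag{1}
$$
$$
\begin{aligned}
\operatorname{cov}(V_t^i,V_t^j)&=\ell_t\,\Sigma_{ij}\,\pi_T([\partial_t\bar w_t]^2),\\
\operatorname{cov}(V_t^i,W_t^j)&=\ell_t\,\Sigma_{ij}\,\pi_T([\partial_t\bar w_t][\partial_t\bar w_{t+1}]),\\
\operatorname{cov}(W_t^i,W_t^j)&=\ell_t\,\Sigma_{ij}\,\pi_T([\partial_t\bar w_{t+1}]^2).
\end{aligned}
\tag{2}
$$
Put $V_t^0=W_t^0:=0$. The *limiting law* of FT generates $(A,K)$ from these vectors as follows, where $g_t^j:=V_t^j+W_{t-1}^{A_{t-1}^j}$.

1. For $t=1,\dots,T-1$, put $A_t^0:=0$ and draw $A_t^1,\dots,A_t^N$ independently from $\Psi(g_t)$.
2. Draw $K_T$ from $\Psi(g_T)$, or from $\Phi(g_T)$ under the forced move.
3. For $t=T-1,\dots,1$, put $K_t:=A_t^{K_{t+1}}$, or draw $K_t$ from $\Psi(g_t+W_t)$ under backward sampling.

#### 3.2.2. Convergence to the limiting law

Let $\bar\Delta_D(\mathbf x)$ be the total variation distance between the limiting law and the law of $(A,K)$ under Algorithm 2 with reference path $\mathbf x$. The following is the main theorem. It is proved in Appendices B.1 and B.2.

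**Proposition 3.1 (limit of the genealogies).** *Fix $T,N\in\mathbb N$ and assume A1 and C1′. There are Borel sets $\mathbf F_D$ such that*
$$
\boldsymbol\pi_{T,D}(\mathbf F_D)\to1\qquad\text{and}\qquad\sup_{\mathbf x\in\mathbf F_D}\bar\Delta_D(\mathbf x)\to0.\qquad\triangleleft
$$

The *acceptance rate* $\bar\alpha_{D,\mathbf x}(t)$ is the probability of $\{K_t\ne0\}$ under Algorithm 2. Let $\bar\alpha(t)$ be the probability of the same event under the limiting law.

**Corollary 3.2 (limit of the acceptance rates).** *In the setting of Proposition 3.1, for each $t\in[T]$, we have $\bar\alpha(t)>0$ and $\sup_{\mathbf x\in\mathbf F_D}|\bar\alpha_{D,\mathbf x}(t)-\bar\alpha(t)|\to0$.* ◁

*Proof.* The difference is at most $\bar\Delta_D(\mathbf x)$. Since $\Psi^1$ and $\Phi^1$ are strictly positive, the limiting law charges the outcome in which every $A_s^n$ with $n\in[N]$, and every $K_s$, equals $1$. Hence $\bar\alpha(t)>0$. ∎

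**Example (classical MCMC kernels).** For $T=N=1$, Algorithm 2 with the forced move is the random-walk Metropolis algorithm. Corollary 3.2 gives the limit $\mathbb E[1\wedge\exp(V_1^1)]$ of Roberts, Gelman and Gilks (1997). ◁

The stationary ESJD at time $t$ is $\mathrm{ESJD}_D(t):=\mathbb E\|\mathbf Z_t^{K_t}-\mathbf X_t\|^2$, where Algorithm 2 is run from $\mathbf X\sim\boldsymbol\pi_{T,D}$. The next result is proved in Appendix B.3.

**Proposition 3.3 (limit of the ESJD).** *In the setting of Proposition 3.1, $\mathrm{ESJD}_D(t)\to\ell_t\,\bar\alpha(t)$ for each $t\in[T]$.* ◁

**Remark 3.4.** The proofs use only that the vectors $U_{t,d}^{1:N}$ are IID and centred with covariance $\Sigma$. All three results therefore hold, with the same limits, for any such noise. Whether the kernel then leaves $\boldsymbol\pi_{T,D}$ invariant is a separate question, which plays no part in the proofs. ◁

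## 4. Conclusion

*Comparison with classical MCMC algorithms.* The stability of the i-RW-CSMC algorithm follows from the same expansion that gives the average acceptance rate of the random-walk Metropolis algorithm. Resampling and backward sampling affect only the choice of a bounded continuous test function. Conditioning on the reference path requires only the further observation that the first-order terms of two runs are uncorrelated.

*Limitations.* The statement of FT asserts only that suitable sets of paths exist, but their proof describes such sets through empirical averages. Ours are defined through the error itself. We obtain no rate of convergence in Proposition 3.1, and we do not consider the regime $T\to\infty$.

*Extensions.* Appendix B.2 applies unchanged to any rule for drawing indices whose probabilities are fixed continuous functions of the array $H_D$ in (4). For instance, the embedded hidden Markov model algorithm in Section 3 of FT selects $k_{1:T}$ with probability proportional to $\exp\sum_tH_D(t,k_{t-1},k_t)$. Under A1 and C1′, its limiting probabilities are therefore $\mathbb E\prod_t\Psi^{k_t}(V_t+W_t)$.

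## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B* **72** 269–342.

Bédard, M., Douc, R. and Moulines, E. (2012). Scaling analysis of multiple-try MCMC methods. *Stochastic Process. Appl.* **122** 758–786.

Beskos, A., Roberts, G. and Stuart, A. (2009). Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions. *Ann. Appl. Probab.* **19** 863–898.

Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* **21** 1855–1883.

Corenflos, A. and Finke, A. (2024). Particle-MALA and Particle-mGRAD: Gradient-based MCMC methods for high-dimensional state-space models. arXiv:2401.14868.

Corenflos, A. and Särkkä, S. (2023). Auxiliary MCMC and particle Gibbs samplers for parallelisable inference in latent dynamical systems. arXiv:2303.00301.

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

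Dümbgen, L. and Zerial, P. (2011). On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.

Finke, A. and Thiery, A. H. (2021). Conditional sequential Monte Carlo in high dimensions. arXiv:2108.10277. Journal version: *Ann. Statist.* **51** (2023), doi:10.1214/22-AOS2252.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

Malory, S. (2021). *Bayesian inference for stochastic processes.* PhD thesis, Lancaster University.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

Whiteley, N. (2010). Contribution to the discussion of Andrieu, Doucet and Holenstein (2010). *J. R. Stat. Soc. Ser. B* **72** 306–307.

## Appendix A: Details for Section 2

### A.1. Proof of Proposition 2.1

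Fix $\mathbf x$ with $\boldsymbol\pi_{T,D}(\mathbf x)>0$. Take independent $\mathbf Z_t^n\sim\mathbf M_t(\mathbf x_{t-1},\cdot\,)$ for $t\in[T]$ and $n\in[N]$. This is how Algorithm 1 proposes particles as long as all ancestor indices are zero. Define $g_t^n$ and, for $t<T$, $\tilde g_t^n\in[-\infty,\infty)$ by
$$
e^{g_t^n}=\frac{\mathbf G_t(\mathbf Z_t^n)}{\mathbf G_t(\mathbf x_t)},\qquad
e^{\tilde g_t^n}=\frac{\mathbf G_t(\mathbf Z_t^n)\,\mathbf m_{t+1}(\mathbf Z_t^n,\mathbf x_{t+1})}{\mathbf G_t(\mathbf x_t)\,\mathbf m_{t+1}(\mathbf x_t,\mathbf x_{t+1})}.
$$
The means of these two ratios are
$$
\rho_t(\mathbf x):=\frac{\mathbf M_t(\mathbf G_t)(\mathbf x_{t-1})}{\mathbf G_t(\mathbf x_t)},\qquad
\beta_t(\mathbf x):=\frac{C_t(\mathbf x)}{\mathbf G_t(\mathbf x_t)\,\mathbf m_{t+1}(\mathbf x_t,\mathbf x_{t+1})},
$$
where $C_t(\mathbf x):=\int\mathbf m_t(\mathbf x_{t-1},\mathbf z)\mathbf G_t(\mathbf z)\mathbf m_{t+1}(\mathbf z,\mathbf x_{t+1})\,\mathrm d\mathbf z$.

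With backward sampling, the probability that all indices vanish is
$$
1-\Delta_D^N(\mathbf x)=\mathbb E\Bigl[\Psi^0(g_T)\prod_{t<T}\Psi^0(g_t)^N\,\Psi^0(\tilde g_t)\Bigr].
$$
Without backward sampling, the factors $\Psi^0(\tilde g_t)$ are absent. Under the forced move, $\Phi^0(g_T)$ replaces $\Psi^0(g_T)$. The denominators of the selection functions are at least $1$, so both $1-\Psi^0(g)$ and $1-\Phi^0(g)$ are at most $\sum_{n=1}^Ne^{g^n}$. Since $1-\prod_ip_i\le\sum_i(1-p_i)$ for $p_i\in[0,1]$, every variant satisfies
$$
\Delta_D^N(\mathbf x)\le N^2\sum_{t\le T}\rho_t(\mathbf x)+N\sum_{t<T}\beta_t(\mathbf x).
\tag{3}
$$

Now let $\mathbf X\sim\boldsymbol\pi_{T,D}$ and fix $0<c<\min_tr_t$. By A1, $-D^{-1}\log\rho_t(\mathbf X)$ is an average of IID variables with mean $r_t$. Hence $0<\rho_t(\mathbf X)<\infty$ almost surely, and $\mathbb P(\rho_t(\mathbf X)\le e^{-cD})\to1$.

For $t<T$, the conditional density of $\mathbf X_t$ given $(\mathbf X_s)_{s\ne t}$ is the integrand of $C_t(\mathbf X)$ divided by $C_t(\mathbf X)$. When $\beta_t/\rho_t$ is integrated against it, the factors $C_t$ and $\mathbf m_{t+1}$ cancel wherever the density is positive. Thus
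$$
\mathbb E\Bigl[\frac{\beta_t(\mathbf X)}{\rho_t(\mathbf X)}\Bigm|(\mathbf X_s)_{s\ne t}\Bigr]
\le\frac{\int\mathbf m_t(\mathbf X_{t-1},\mathbf z)\,\mathbf G_t(\mathbf z)\,\mathrm d\mathbf z}{\mathbf M_t(\mathbf G_t)(\mathbf X_{t-1})}=1,
$$
and Markov's inequality gives $\mathbb P(\beta_t(\mathbf X)>D\rho_t(\mathbf X))\le1/D$. The probability of
$$
\mathbf F_D:=\{\boldsymbol\pi_{T,D}>0\}\cap\bigcap_{t\le T}\{\rho_t\le e^{-cD}\}\cap\bigcap_{t<T}\{\beta_t\le D\rho_t\}
$$
therefore tends to one. On this set, the right-hand side of (3) is at most $2TN^2De^{-cD}$. ∎

## Appendix B: Details for Section 3

### B.1. Law of the indices under Algorithm 2

Let $X_{1:T,d}$, $d\ge1$, be IID with law $\pi_T$ and independent of $U$. The first $D$ of them form the reference path $\mathbf X\sim\boldsymbol\pi_{T,D}$. Define two random arrays, indexed by $(t,i,j)\in[T]\times[N]_0\times[N]_0$:
$$
\begin{aligned}
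H_D(t,i,j)&:=\sum_{d=1}^D\bigl[\bar w_t(Z_{t-1,d}^i,Z_{t,d}^j)-\bar w_t(X_{t-1,d},X_{t,d})\bigr],\\
H(t,i,j)&:=W_{t-1}^i+V_t^j.
\end{aligned}
\tag{4}
$$

Let $\gamma=(a,k)$ range over the finitely many index configurations with $a_t^0=0$ for all $t$. For any real array $h$ of the above shape and $j\in[N]$, put
$$
g_t^j:=h(t,a_{t-1}^j,j),\qquad
\tilde g_t^j:=g_t^j+h(t+1,j,k_{t+1})-h(t+1,0,k_{t+1})\quad(t<T),
$$
$$
p_\gamma(h):=\Psi^{k_T}(g_T)\prod_{t<T}\Bigl[\Psi^{k_t}(\tilde g_t)\prod_{n=1}^N\Psi^{a_t^n}(g_t)\Bigr].
$$
Without backward sampling, replace $\Psi^{k_t}(\tilde g_t)$ by the indicator of $k_t=a_t^{k_{t+1}}$. Under the forced move, replace $\Psi^{k_T}$ by $\Phi^{k_T}$. In every case, $p_\gamma$ is continuous, takes values in $[0,1]$ and does not depend on $D$. It describes both laws of interest.

- **Algorithm 2.** The particles do not depend on the ancestor indices, so they may be generated first. For $h=H_D$, we have $g_t^j=\log(\omega_t^j/\omega_t^0)$. Likewise, $\tilde g_t^j$ is the log-ratio of the backward-sampling weights of particles $j$ and $0$, because $\mathbf G_{t+1}(\mathbf Z_{t+1}^{k_{t+1}})$ cancels. So $\gamma$ has probability $p_\gamma(H_D)$ given $(\mathbf X,U)$.
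- **The limiting law.** For $h=H$, we have $g_t^j=V_t^j+W_{t-1}^{a_{t-1}^j}$ and $\tilde g_t=g_t+W_t$. So $\gamma$ has probability $\mathbb E\,p_\gamma(H)$.

With the bounded continuous functions $\varphi_\gamma:=p_\gamma-\mathbb E\,p_\gamma(H)$, it follows that
$$
\bar\Delta_D(\mathbf X)=\tfrac12\sum_\gamma\bigl|\mathbb E[\varphi_\gamma(H_D)\mid\mathbf X]\bigr|,
\qquad\mathbb E\,\varphi_\gamma(H)=0.
\tag{5}
$$
The conditional expectations are integrals over $U$, so $\bar\Delta_D$ is a Borel function.

### B.2. Proof of Proposition 3.1

*Step 1: linearisation.* Fix an entry $(t,i,j)$, which we suppress from the notation, and put
$$
Y_d:=(X_{t-1,d},X_{t,d}),\qquad
\xi_d:=\bigl(\sqrt{\ell_{t-1}}\,U_{t-1,d}^i,\ \sqrt{\ell_t}\,U_{t,d}^j\bigr),
$$
$$
L_d:=\nabla\bar w_t(Y_d)^{\mathrm T}\xi_d,\qquad
Q_d:=\tfrac12\,\xi_d^{\mathrm T}\nabla^2\bar w_t(Y_d)\,\xi_d.
$$
Define $R_{d,D}$ by writing the $d$th summand of $H_D(t,i,j)$ as
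$$
\bar w_t(Y_d+\xi_d/\sqrt D)-\bar w_t(Y_d)=\frac{L_d}{\sqrt D}+\frac{Q_d+R_{d,D}}{D}.
$$
By Taylor's theorem and C1′, $R_{1,D}\to0$ pointwise, and $|Q_1|$ and $|R_{1,D}|$ are at most a fixed constant times $\|\xi_1\|^2$. Dominated convergence gives
$$
\mathbb E\Bigl|\frac1D\sum_{d=1}^DR_{d,D}\Bigr|\le\mathbb E|R_{1,D}|\to0.
$$
From now on, regard $L_d$ and $Q_d$ as arrays indexed by $(t,i,j)$. They are IID in $d$, so the law of large numbers yields
$$
H_D-\frac1{\sqrt D}\sum_{d=1}^DL_d\ \longrightarrow\ \mathbb EQ_1\quad\text{in probability}.
\tag{6}
$$

The noise is centred, independent of the reference path and independent across time steps, with covariance $\Sigma$ at each step. The mixed derivative therefore drops out of $\mathbb EQ_1(t,i,j)$, and what remains is $\mathbb EW_{t-1}^i+\mathbb EV_t^j$ by (1). For the same reasons, the square-integrable variables
$$
\hat V_t^j:=\sqrt{\ell_t}\,(\partial_t\bar w_t)\,U_{t,1}^j,\qquad
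\hat W_t^j:=\sqrt{\ell_t}\,(\partial_t\bar w_{t+1})\,U_{t,1}^j,
$$
with derivatives evaluated at $X_{1:T,1}$, are uncorrelated across time steps and have the covariances (2). Since $L_1(t,i,j)=\hat W_{t-1}^i+\hat V_t^j$, we obtain
$$
\mathbb EQ_1=\mathbb EH,\qquad
\operatorname{var}L_1=\operatorname{var}H,\qquad
\mathbb E[L_1\mid\mathbf X]=0.
\tag{7}
$$

*Step 2: two runs from one path.* Let $U'$ be a copy of $U$ independent of everything else. Define $H_D'$ and $L_d'$ from $U'$ and the *same* reference path. The pairs $(L_d,L_d')$ are IID. Given $\mathbf X$, the arrays $L_1$ and $L_1'$ are independent and centred, so they are uncorrelated. By (6), (7), the CLT and Slutsky's lemma,
$$
(H_D,H_D')\longrightarrow(H,H')\quad\text{in distribution},
$$
where $H'$ is an independent copy of $H$, because uncorrelated jointly Gaussian vectors are independent.

The arrays $H_D$ and $H_D'$ are IID given $\mathbf X$. As in Hoeffding (1952), for each $\gamma$,
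$$
\mathbb E\Bigl[\mathbb E[\varphi_\gamma(H_D)\mid\mathbf X]^2\Bigr]
=\mathbb E\bigl[\varphi_\gamma(H_D)\,\varphi_\gamma(H_D')\bigr]
\longrightarrow\bigl(\mathbb E\,\varphi_\gamma(H)\bigr)^2=0.
$$
The sum in (5) has a fixed finite number of terms, so $\varepsilon_D:=\mathbb E\,\bar\Delta_D(\mathbf X)\to0$.

*Step 3: the sets.* Put $\mathbf F_D:=\{\mathbf x:\bar\Delta_D(\mathbf x)\le\sqrt{\varepsilon_D}\}$. The supremum of $\bar\Delta_D$ over $\mathbf F_D$ tends to zero by construction. Markov's inequality gives $\boldsymbol\pi_{T,D}(\mathbf F_D)\ge1-\sqrt{\varepsilon_D}\to1$. ∎

### B.3. Proof of Proposition 3.3

Put $S_D^n:=D^{-1}\sum_{d=1}^D(U_{t,d}^n)^2$ for $n\in[N]$. By the law of large numbers, $S_D^n\to1$ in $L^1$. The squared jump $\|\mathbf Z_t^{K_t}-\mathbf X_t\|^2$ equals $\ell_tS_D^n$ on $\{K_t=n\}$ and vanishes on $\{K_t=0\}$. Hence
$$
\bigl|\mathrm{ESJD}_D(t)-\ell_t\bar\alpha(t)\bigr|
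\le\ell_t\sum_{n=1}^N\mathbb E|S_D^n-1|+\ell_t\bigl|\mathbb P(K_t\ne0)-\bar\alpha(t)\bigr|.
$$
The first term tends to zero. The second is at most $\ell_t\varepsilon_D$, which tends to zero by Appendix B.2. ∎
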